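# The Price of Leaving the Cone: Optimal Hardness of Non-Linear Kernel Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality reduction can be posed as maximizing the RV coefficient between a target kernel and the kernel of a $q$-dimensional embedding of $n$ points. A linear readout gives a spectral solution with an exact ceiling. We determine, up to constants, how much of the gain offered by a non-linear readout an efficient algorithm can guarantee. For the Student-t readout, the Gaussian, and every other twice differentiable scale mixture of Gaussians, it is NP-hard to distinguish targets that admit a constant alignment *on the line* from targets whose alignment is $O(\sqrt{q/n})$ *in every dimension* $q$. Unless P = NP, the best polynomial-time approximation ratio is therefore $\Theta(\sqrt{n/q})$, and the spectral solution already attains it. The hard targets are centered affinity matrices with an empty diagonal. They are indefinite, which a gap of this size requires. For positive semi-definite targets in any fixed dimension, the optimum remains NP-hard to estimate within a small additive constant. If the readout also decays at least polynomially, the Exponential Time Hypothesis excludes every factor $\exp(\log^{\varepsilon}n)$ with $\varepsilon<1/2$.

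## 1 Introduction

Spectral embeddings come with a global optimum, and neighbor embeddings such as t-SNE (van der Maaten & Hinton, 2008) come with a local search. *The Kernel Inner Product Space* (Anonymous, n.d.), henceforth the source paper, compares the two under one objective: the RV coefficient (Robert & Escoufier, 1976), also called centered kernel alignment (Cortes et al., 2012). A linear readout produces a cone of output kernels, on which one eigendecomposition attains an explicit ceiling. A distance readout produces a curved sheet, on which the source paper follows the gradient. Its Lemma 1 argues from this geometry that spectral truncation no longer solves the problem. That leaves open whether some other efficient method finds, or at least approximates, the best point of the sheet.

Hardness is known for other embedding objectives. Cayton & Dasgupta (2006) and Demaine et al. (2021) prove NP-hardness for variants of multidimensional scaling, and Matoušek & Sidiropoulos (2010) prove polynomial inapproximability of distortion in fixed dimension. Closest in form is a theorem of Arvanitakis et al. (2026): assuming the Unique Games Conjecture, triplet constraints that are almost satisfiable on the line cannot be efficiently satisfied beyond chance in any dimension. Li & Mossel (2026) study limitations of the embeddings that t-SNE produces. These results do not address a centered, normalized cosine, for which we know of no earlier hardness theorem with a distance readout.

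This paper finds the worst-case approximation ratio. Shrinking the spectral solution toward a point recovers a fraction $\sqrt{q/n}$ of the non-linear optimum. For every twice differentiable Gaussian scale mixture, we show that improving this guarantee by more than a constant factor is NP-hard. The hard targets admit a constant alignment in one dimension, yet an efficient algorithm needs $\Omega(n)$ dimensions to guarantee any constant alignment on them, unless P = NP. The same ratio is hard for the source paper's hollow RV coefficient.

The proof uses the two quantities that the source paper singles out, the diagonal and the volume. After centering, an empty diagonal charges a fixed fee for spreading the points apart. We set the fee so that only a good cut of a given graph can repay it. A configuration can avoid the fee by keeping a large volume, but a large volume forces its kernel to have effective rank $O(q)$. On our targets it then does no better than a linear embedding, up to a constant.

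This construction gives indefinite targets. For positive semi-definite (PSD) targets in fixed dimension, we prove NP-hardness within an additive constant. For polynomially decaying readouts, we also prove hardness within a growing factor under the Exponential Time Hypothesis (ETH).

Section 2 states the problem and the spectral baseline. Section 3 separates configurations by their volume. Section 4 gives the optimal lower bound, and Section 5 treats PSD targets. Proofs are in Appendix A.

## 2 The Ceiling Beyond the Cone

### 2.1 Targets and Readouts

We use uniform weights, so the lower bounds also apply to the more general weighted problem. Write $J=\mathbf 1\mathbf 1^\top$ and $H=I-J/n$. Matrix inner products and norms are Frobenius, and $|\cdot|$ is the Euclidean norm of a vector. A *target* is a nonzero symmetric matrix $K_X$ with $K_X\mathbf 1=0$. Inputs and outputs of algorithms are rational.

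**Definition 1** (Admissible profile). A profile $\kappa$ is *admissible* if
$$\kappa(t)=\int_{(0,\infty)}e^{-st}\,d\sigma(s)$$
for a probability measure $\sigma$ with finite second moment.

The Gaussian $e^{-t}$ and the Student-t profile $(1+t)^{-1}$ are admissible. By the theorem of Schoenberg (1938), so is every nonconstant $C^2$ profile on $[0,\infty)$ that is positive semi-definite in all dimensions, after an affine change that does not affect the alignment. An admissible profile is positive and decreases strictly from $1$ to $0$. We fix one throughout. Positive constants $c,C$ depend only on it, except in Section 5.2, where they may also depend on $q$.

A configuration $Y\in\mathbb R^{n\times q}$ has Gram matrix $[G_Y]_{ij}=\kappa(|y_i-y_j|^2)$ and output kernel $K_Y=HG_YH$. Its alignment, and the **non-linear ceiling**, are
$$\mathrm{RV}(K_X,K_Y)=\frac{\langle K_X,K_Y\rangle}{\|K_X\|\,\|K_Y\|},\qquad \rho_q(K_X)=\sup_{Y\in\mathbb R^{n\times q},\ K_Y\ne0}\mathrm{RV}(K_X,K_Y).$$

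The *block matrix* of a partition of the points has entry $1$ within classes and $0$ elsewhere. Every block matrix is a limit of matrices $G_Y$ with $q=1$: give each class its own location on the line, and move the locations apart.

### 2.2 The Spectral Baseline

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K_X$, with $\lambda_1>0$, and put $\lambda_j^+=\max(\lambda_j,0)$. Let $Y^\star$ have as columns the $q$ leading unit eigenvectors, scaled by $(\lambda_j^+)^{1/2}$. With a linear readout, $Y^\star$ attains the source paper's ceiling
$$\mathrm{RV}_{\max}(q)=\Big(\sum_{j\le q}(\lambda_j^+)^2\Big)^{1/2}\Big/\|K_X\|.$$

**Proposition 1** (Spectral baseline). *Let $\lambda_1>0$ and $1\le q\le n$. The alignment of $\varepsilon Y^\star$ tends to $\mathrm{RV}_{\max}(q)$ as $\varepsilon\to0$. Moreover, for every $q'\ge1$,*
$$\sqrt{q/n}\;\rho_{q'}(K_X)\le\mathrm{RV}_{\max}(q)\le\rho_q(K_X).$$

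The first statement is the familiar large-bandwidth limit, studied for Gaussian alignment by Alvarez (2023).

## 3 The Volume: Two Regimes

For a PSD matrix $G$ with nonnegative entries and unit diagonal, define its **volume** by $v(G)=n^{-2}\mathbf 1^\top G\mathbf 1$. This is the source paper's volume, normalized and with the diagonal included. Note that $\operatorname{Tr}(HGH)=n(1-v(G))$.

When the volume is small, the centering has little effect.

**Lemma 1** (Small volume). *For such a matrix $G$ and every symmetric $W$,*
$$|\langle W,HGH\rangle-\langle W,G\rangle|\le3\,\|W\mathbf 1\|_1\sqrt{v(G)}.$$

When the volume is large, a few eigenvalues carry a fixed share of the trace. For symmetric $S$, let $\operatorname{top}_k(S)$ be the maximum of $\operatorname{Tr}(\Pi S)$ over orthogonal projectors $\Pi$ of rank at most $k$. This function is subadditive, monotone in the PSD order, and at most $\sqrt k\,\|S\|$. For PSD $S$, it is the sum of the $k$ largest eigenvalues.

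**Lemma 2** (Large volume). *For every $v_0\in(0,1)$ there is $\gamma>0$, depending only on $\kappa$ and $v_0$, such that every $Y\in\mathbb R^{n\times q}$ with $v(G_Y)\ge v_0$ satisfies*
$$\gamma\operatorname{Tr}K_Y\le\operatorname{top}_{q+1}(K_Y)\le\sqrt{q+1}\,\|K_Y\|.$$

The constant does not depend on the dimension. This is what makes the final bound sharp in $q$ as well as in $n$.

## 4 General Targets: The Baseline is Optimal

### 4.1 Cuts as Configurations

For a graph $\Gamma$, let $\beta(\Gamma)$ be the least number of edges left uncut by a bipartition. We use the gap form of the hardness of Max-Cut on cubic graphs (Berman & Karpinski, 1999; see also Alimonti & Kann, 2000):

> There is $\delta_0>0$ such that, given a 3-regular multigraph with $m_0$ edges and an integer $k$, it is NP-hard to distinguish $\beta\le k$ from $\beta\ge k+\delta_0m_0$.

Replace each edge by a path of three edges. This preserves $\beta$: the path can be fully cut when its ends lie on different sides, and otherwise loses exactly one edge at best. Hence, for a fixed rational $\delta\in(0,1/8]$, it is NP-hard to distinguish
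$$\text{(Yes)}\quad\beta(\Gamma)\le k,\qquad\qquad\text{(No)}\quad\beta(\Gamma)\ge k+4\delta m,\tag{1}$$
where $\Gamma$ has $m$ edges, degrees in $\{2,3\}$, and girth at least $6$. We may assume that $m$ is large. Since always $\beta\le m/2$, we may also assume $0\le k\le m/2$.

The points to be embedded are the *edges* of $\Gamma$. Define two symmetric $m\times m$ matrices, whose unspecified entries are zero:

- $A_{ef}=1/(\deg u-1)$ if $e\ne f$ share the vertex $u$;
- $B_{ef}=1$ if $e$ and $f$ are the two end edges of a path with three edges.

Fix positive integers $r,M$ with $\kappa(r^2)\le\delta/2$ and $M\kappa(4r^2)\ge2$, and set
$$W_0=A-MB,\qquad L=8M+3.$$
The rows of $A$ sum to $2$ and those of $B$ to at most $8$. The absolute row sums of $W_0$ are therefore at most $L-1$.

**Lemma 3** (Encoding a cut).

*(i) From any configuration $Y$ of the edges, in any dimension, one can compute in polynomial time a bipartition of $\Gamma$ whose number $\mu$ of uncut edges satisfies*
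$$\langle W_0,G_Y\rangle\le m-\mu+\delta m.$$

*(ii) Some partition of the edges into classes of size at most $3$ has a block matrix $G^*$ with $\langle W_0,G^*\rangle=m-\beta(\Gamma)$.*

The matrix $A$ rewards an edge for joining its neighbors at either endpoint, and $B$ penalizes it for joining both groups. Such signed weights are standard in correlation clustering (Charikar et al., 2005). Here they must also control configurations that are far from any partition.

### 4.2 The Optimal Gap

Subtracting a threshold turns an additive gap into a question of sign. This common device does not suffice here, because Proposition 1 gives a positive alignment whenever $\lambda_1>0$. Lemma 2 shows that escaping the threshold in this way is worth only $O(\sqrt{q/n})$.

Call a symmetric matrix $P$ an *affinity matrix* if its diagonal is zero and its other entries are positive. The source paper's neighbor-embedding targets are also centered hollow affinities.

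**Theorem 1** (Optimal hardness). *For every admissible profile there are $c,C>0$ such that, given an $n\times n$ affinity matrix $P$ and the target $K_X=HPH$, it is NP-hard to distinguish*

- *(Yes) $\rho_1(K_X)\ge c$;*
- *(No) $\rho_q(K_X)\le C\sqrt{q/n}$ for every $q\ge1$.*

*Moreover, unless P = NP, no polynomial-time algorithm returns on every Yes instance a configuration with alignment greater than $C\sqrt{q/n}$, even if the algorithm chooses the dimension $q$.*

**Corollary 1** (The approximation ratio). *Consider targets with $\lambda_1>0$, and a polynomial-time computable dimension $1\le q(n)\le n$. An alignment of at least $\frac12\sqrt{q/n}\,\rho_q$ can be found in polynomial time. Unless P = NP, an alignment of $C'\sqrt{q/n}\,\rho_q$ cannot be guaranteed in polynomial time, where $C'$ depends only on the profile.*

In the worst case, then, gradient ascent, restarts and convex relaxations improve on the guarantee of the spectral solution by at most a constant factor.

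For neighbor embeddings, the source paper recommends dropping the diagonal from the cosine. Let $\mathring K_Y$ be $K_Y$ with its diagonal set to zero. Every affinity matrix $P$ is the off-diagonal part of a unique target, and the *hollow alignment* with that target is $\langle P,\mathring K_Y\rangle/(\|P\|\,\|\mathring K_Y\|)$.

**Corollary 2** (The hollow cosine). *For every admissible profile, it is NP-hard to distinguish affinity matrices whose optimal hollow alignment on the line is at least $c/\sqrt n$ from those whose hollow alignment is at most $C\sqrt q/n$ in every dimension $q$.*

## 5 Positive Semi-Definite Targets

The gap of Theorem 1 cannot occur for PSD targets. Shrinking the spectral solution gives alignment $\lambda_1/\|K_X\|$ in the limit, and scattering all the points gives $\operatorname{Tr}K_X/(\sqrt{n-1}\,\|K_X\|)$. Since $\lambda_1\operatorname{Tr}K_X\ge\|K_X\|^2$, one of these is at least $n^{-1/4}$. The problem nevertheless remains hard.

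### 5.1 No Approximation Scheme

Adding a multiple of the identity makes $W_0$ positive semi-definite. Padding it with zero rows and columns then keeps the denominator of the cosine nearly constant on the relevant configurations, so the gap in the numerator survives.

**Theorem 2** (Additive hardness). *For every admissible profile there is $\varepsilon>0$ such that, for every fixed $q$, estimating $\rho_q(K_X)$ within additive error $\varepsilon$ is NP-hard on PSD targets.*

### 5.2 From Variance to Fourth Moments

In this subsection $q$ is fixed, and the admissible profile satisfies $\kappa(t)=O(t^{-\alpha})$ as $t\to\infty$, for some $\alpha>0$. This includes the Gaussian and the Student-t. For a matrix $X$ with rows $x_1,\dots,x_n$, put
$$h(X)=\max_{|w|=1}\Big(\frac1n\sum_i\langle x_i,w\rangle^4\Big)^{1/2}=n^{-1/2}\|X\|_{2\to4}^2.$$
When $X\neq0$ and its rows sum to zero, put $K_X=XX^\top$ and
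$$\operatorname{val}_q(X)=\rho_q(K_X)\,\|K_X\|/n.$$
For a linear readout, the corresponding value is within a factor $\sqrt q$ of the largest variance of a projection of the data. For a distance readout, fourth moments give a ceiling.

**Proposition 2** (Fourth-moment ceiling). *Under the assumptions of this subsection, $\operatorname{val}_q(X)\le C\,h(X)\log n$.*

A large fourth moment may come from one small cluster, which is too little to fill an embedding. Taking many four-wise independent copies of the data supplies enough clusters, and raises the ceiling by only a constant factor.

**Theorem 3** (Multiplicative hardness). *Under the assumptions of this subsection, every nonzero matrix $X_0$ with $N\ge2$ rows can be transformed in polynomial time into a centered matrix $X$ with $n\le256N^4$ rows such that*
$$c\,h(X_0)/\sqrt{\log N}\le\operatorname{val}_q(X)\le C\,h(X_0)\log N.$$
*Consequently, assuming ETH, for every $0<\varepsilon<1/2$ no polynomial-time algorithm estimates $\rho_q$ on PSD targets within a factor $\exp(\log^\varepsilon n)$.*

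The consequence uses Theorem 2.5 of Barak et al. (2012). Under ETH, for $\varepsilon,\zeta>0$ with $2\varepsilon+\zeta<1$, the $2\to4$ norm of an $N\times N$ matrix cannot be approximated within $\exp(\log^\varepsilon N)$ in time less than $N^{\log^\zeta N}$. The passage between fourth moments and small sets is a standard idea from that literature, and the construction of four-wise independent variables goes back to Joffe (1974).

For the Student-t readout, the squared alignment of a rational configuration can be computed exactly. Theorems 2 and 3 then also exclude finding embeddings with the corresponding guarantees.

## 6 Conclusion

On general targets, the exact solution available on the cone has no efficient extension to an admissible distance readout unless P = NP. Such a readout can raise the optimum by a factor of order $\sqrt{n/q}$, and in the worst case all but a constant factor of this gain is computationally out of reach.

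Several restrictions remain. The constant $c$ of Theorem 1 is small, and its affinities are a sparse pattern on a uniform background, unlike those calibrated at low perplexity. The results concern the RV objective rather than the Kullback–Leibler loss of t-SNE. They do not cover dot-product readouts or profiles that are singular at zero. For PSD targets, we do not close the gap between Theorem 3 and the elementary ratio $O(n^{1/4})$.

## References

P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.

S. A. Alvarez. Gaussian RBF centered kernel alignment (CKA) in the large-bandwidth limit. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2023.

Anonymous. The kernel inner product space: Dimensionality reduction as kernel alignment. Manuscript under review, n.d.

D. Arvanitakis, V. Chatziafratis, and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. In *ICML*, 2026. arXiv:2605.03346.

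B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012. arXiv:1205.4484.

P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.

L. Cayton and S. Dasgupta. Robust Euclidean embedding. In *ICML*, 2006.

M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *Journal of Computer and System Sciences*, 71, 2005.

H.-A. Choi, K. Nakajima, and C. S. Rim. Graph bipartization and via minimization. *SIAM Journal on Discrete Mathematics*, 2, 1989.

C. Cortes, M. Mohri, and A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. *Journal of Machine Learning Research*, 13, 2012.

E. Demaine, A. Hesterberg, F. Koehler, J. Lynch, and J. Urschel. Multidimensional scaling: Approximation and complexity. In *ICML*, 2021.

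A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2, 1974.

R. Li and E. Mossel. Some theoretical limitations of t-SNE. arXiv:2604.13295, 2026.

J. Matoušek and A. Sidiropoulos. Inapproximability for metric embeddings into $\mathbb R^d$. *Transactions of the American Mathematical Society*, 362, 2010.

P. Robert and Y. Escoufier. A unifying tool for linear multivariate statistical methods: The RV-coefficient. *Applied Statistics*, 25, 1976.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39, 1938.

L. van der Maaten and G. Hinton. Visualizing data using t-SNE. *Journal of Machine Learning Research*, 9, 2008.

## A Proofs

Throughout, $\bar s=\int s\,d\sigma=-\kappa'(0)$.

*Proof of Proposition 1.* Since $\kappa(t)=1-\bar st+O(t^2)$, double centering gives
$$K_{\varepsilon Y}=2\bar s\,\varepsilon^2HYY^\top H+O(\varepsilon^4).$$
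Taking $Y=Y^\star$ proves the limit and the right inequality. For the left inequality, let $K_X^+$ be the positive part of $K_X$. Every $K_Y$ is PSD, so $\langle K_X,K_Y\rangle\le\|K_X^+\|\,\|K_Y\|$. Finally, $\|K_X^+\|^2\le(n/q)\sum_{j\le q}(\lambda_j^+)^2$. □

*Proof of Lemma 1.* Put $v=v(G)$ and $g=G\mathbf 1/n$. Cauchy–Schwarz for the form $G$ gives $0\le g_i\le\sqrt v$. Expanding the centering,
$$HGH=G-g\mathbf 1^\top-\mathbf 1g^\top+vJ.$$
The difference to be bounded is thus $-2g^\top W\mathbf 1+v\,\mathbf 1^\top W\mathbf 1$, and $v\le\sqrt v$. □

*Proof of Lemma 2.* We find a kernel of rank at most $q+1$ that lies below $K_Y$ and retains a fixed share of its trace. No constant in this proof depends on $n$ or $q$.

*A populated ball.* Choose $R\ge1$ with $\kappa(R^2)\le v_0/2$. Some row of $G_Y$ has mean at least $v_0$. Translate the corresponding point to the origin. Then at least $v_0n/2$ indices $j$ satisfy $|y_j|\le R$.

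*A low-rank minorant.* Each term of
$$e^{-s|y-y'|^2}=e^{-s|y|^2}e^{-s|y'|^2}\sum_{k\ge0}\frac{(2s\langle y,y'\rangle)^k}{k!}$$
is a PSD kernel. The first two terms form the Gram kernel of $F_s(y)=e^{-s|y|^2}(1,\sqrt{2s}\,y)\in\mathbb R^{q+1}$. Put
$$F(y)=\int F_s(y)\,d\sigma=\big(\kappa(|y|^2),\,b(|y|^2)\,y\big),\qquad b(t)=\int\sqrt{2s}\,e^{-st}\,d\sigma.$$
By Jensen's inequality, $a^\top G_Ya\ge|\sum_ia_iF(y_i)|^2$ for every $a\in\mathbb R^n$. So $K_Y$ dominates the centered Gram matrix of the vectors $F(y_i)$. That matrix has rank at most $q+1$, and computing its trace gives
$$\operatorname{top}_{q+1}(K_Y)\ge\frac1{2n}\sum_{i,j}|F(y_i)-F(y_j)|^2.\tag{2}$$

*The minorant separates points.* We claim that, whenever $|y'|\le R$,
$$\Delta:=|F(y)-F(y')|\ge c_1\min(1,|y-y'|),\tag{3}$$
with $c_1>0$ depending only on $\kappa$ and $R$. If $|y|\ge2R$, the first coordinate gives $\Delta\ge\kappa(R^2)-\kappa(4R^2)$.

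Otherwise $t=|y|^2$ and $t'=|y'|^2$ lie in $[0,4R^2]$. Since $|\kappa'|$ is positive and decreasing, the first coordinate gives $|t-t'|\le\Delta/|\kappa'(4R^2)|$. The function $b$ is positive, decreasing, and Lipschitz with constant $|b'(0)|<\infty$. The remaining coordinates therefore give
$$b(4R^2)\,|y-y'|\le|b(t)y-b(t')y'|+|b(t)-b(t')|\,|y'|\le\Delta+R\,|b'(0)|\,|t-t'|.$$
This proves (3).

*Comparison with the trace.* Write $G_Y$ as the Gram matrix of unit vectors. Their mean minimizes the sum of squared distances to them, and the minimum is $\operatorname{Tr}K_Y$. Hence, for each $j$,
$$\operatorname{Tr}K_Y\le2\sum_i(1-[G_Y]_{ij})\le2\max(1,\bar s)\sum_i\min(1,|y_i-y_j|^2).$$
Restrict the sum in (2) to indices $j$ with $|y_j|\le R$, and apply (3). The lemma follows with $\gamma=v_0c_1^2/(8\max(1,\bar s))$. □

*Proof of Lemma 3.* We pass through orientations of $\Gamma$. The first step is a form of the equivalence between vertex and edge bipartization in degree three (Choi et al., 1989).

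*Orientations and cuts.* Let $d_u$ be the in-degree of $u$, and call $u$ *mixed* if $0<d_u<\deg u$. For $\deg u\in\{2,3\}$, the quantity $d_u(d_u-1)/(\deg u-1)$ equals $d_u-1$ if $u$ is mixed and $d_u$ otherwise. Thus
$$\sum_u\frac{d_u(d_u-1)}{\deg u-1}=m-\#\{\text{mixed vertices}\}.\tag{4}$$

Given an orientation, label each vertex "in" or "out" according to the majority of its edge ends, breaking ties arbitrarily. A mixed vertex has exactly one end that disagrees with its label, and other vertices have none. An edge with no disagreeing end is cut by the labels. So the number of uncut edges is at most the number of mixed vertices.

Conversely, given a bipartition into "in" and "out", direct every cut edge toward "in" and the others arbitrarily. Each uncut edge has exactly one disagreeing end, and every mixed vertex has such an end. So the least number of mixed vertices is $\beta(\Gamma)$.

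(i) Call two adjacent edges *linked* if their positions are within distance $r$. Call an edge *torn* if it is linked at both endpoints, and let $t$ count the torn edges. Direct each edge that is linked at exactly one endpoint toward that endpoint. Direct the others arbitrarily, and take the majority bipartition.

Split $\langle A,G_Y\rangle$ into three sums over ordered pairs of adjacent edges.

- Unlinked pairs contribute at most $2m\,\kappa(r^2)\le\delta m$.
- Linked pairs containing a torn edge contribute at most $4t$.
- In every other linked pair, both edges point to their common vertex. By (4), these pairs contribute at most $m-\mu$.

Each torn edge is the middle of a three-edge path whose end edges are positioned within distance $2r$. By the girth condition, the end edges determine the middle one. Hence $M\langle B,G_Y\rangle\ge2tM\kappa(4r^2)\ge4t$, which proves (i). The inequality also holds for real configurations, since rationality matters only for the running time.

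(ii) Take an orientation with $\beta(\Gamma)$ mixed vertices, and group the edges by their heads. Then $\langle A,G^*\rangle=m-\beta(\Gamma)$ by (4). Edges in one class share a vertex, so $\langle B,G^*\rangle=0$. □

*Proof of Theorem 1.* We give each edge a twin, subtract the threshold on the diagonal, and treat the two volume regimes separately.

*Construction.* Let $v_0=(\delta/6L)^2$, take $\gamma$ from Lemma 2, and fix an integer $\omega\ge\max(M,2L/\gamma)$. The $n=2m$ points are the edges $e$ of $\Gamma$ and their twins $e'$. Let $T$ be the permutation matrix exchanging each edge with its twin. Put
$$\theta=\frac{m-k-2\delta m}{n}\in\Big[\frac18,\frac12\Big],\qquad W_1=(W_0\oplus0)-\theta I,$$
$$W=W_1-\omega(I-T),\qquad P=W+(\omega+\theta)J.$$
The diagonal of $P$ is zero, and its other entries lie in $[1/8,\,2\omega+2]$. We have $K_X=HPH=HWH$ and
$$\langle K_X,K_Y\rangle=\langle W,K_Y\rangle=\langle P,\mathring K_Y\rangle.\tag{5}$$

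The absolute row sums of $W_1$ are at most $L$, and $W\mathbf 1=W_1\mathbf 1$. Also $|\operatorname{Tr}K_X|=|\operatorname{Tr}W-\mathbf 1^\top W\mathbf 1/n|\ge n-L$. For large $n$, it follows that
$$\tfrac12\sqrt n\le\|K_X\|\le(L+2\omega)\sqrt n.\tag{6}$$

*Yes instances.* Take the partition of Lemma 3(ii), and add each twin to the class of its edge. The resulting block matrix $G^*$ has classes of size at most $6$, and
$$\langle W,G^*\rangle=m-\beta(\Gamma)-\theta n\ge\delta n.$$
Its volume is at most $6/n$, so by Lemma 1 the centering changes this inner product by $O(\sqrt n)$. For large $n$,
$$\langle W,HG^*H\rangle\ge\delta n/2,\qquad\|HG^*H\|\le\sqrt{6n}.\tag{7}$$
Since $G^*$ is a limit of Gram matrices of configurations on the line, (6) gives $\rho_1(K_X)\ge c$.

*Decoding.* We claim that, for any instance and any $Y\in\mathbb R^{n\times q}$, the inequality
$$\langle W,K_Y\rangle>(6L/\gamma)\sqrt q\,\|\mathring K_Y\|\tag{8}$$
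forces the bipartition of Lemma 3(i), computed from the positions of the original edges, to have $\mu<k+4\delta m$.

Write $K_Y$ as the Gram matrix of vectors $\psi_e,\psi_{e'}$. Let $U$ and $V$ have rows $(\psi_e+\psi_{e'})/2$ and $(\psi_e-\psi_{e'})/2$, respectively. By (8), and since the operator norm of $W_1$ is at most $L$,
$$0<\langle W,K_Y\rangle=\langle W_1,K_Y\rangle-4\omega\|V\|^2,\qquad\langle W_1,K_Y\rangle\le L\operatorname{Tr}K_Y.\tag{9}$$
In particular, $4\|V\|^2\le(\gamma/2)\operatorname{Tr}K_Y$.

Suppose that $v(G_Y)\ge v_0$. The matrix $K_Y$ has the same nonzero eigenvalues as $2U^\top U+2V^\top V$. Lemma 2 and subadditivity give
$$\gamma\operatorname{Tr}K_Y\le2\operatorname{top}_{q+1}(UU^\top)+2\|V\|^2\le2\operatorname{top}_{q+1}(UU^\top-VV^\top)+4\|V\|^2.$$
Now $UU^\top-VV^\top$ is the symmetric part of the block of $K_Y$ between edges and twins. Its norm is thus at most $\|\mathring K_Y\|$. We obtain
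$$\operatorname{Tr}K_Y\le(4/\gamma)\sqrt{q+1}\,\|\mathring K_Y\|\le(6/\gamma)\sqrt q\,\|\mathring K_Y\|.$$
Together with (9), this contradicts (8).

Therefore $v(G_Y)<v_0$. The error in Lemma 1 for $W_1$ is then at most $3Ln\sqrt{v_0}=\delta m$. By (9) and Lemma 3(i),
$$0<\langle W_1,K_Y\rangle\le(m-\mu+\delta m)-\theta n+\delta m=k+4\delta m-\mu,$$
which proves the claim.

*No instances and search.* Take $C=12L/\gamma$. By (5), (6) and $\|\mathring K_Y\|\le\|K_Y\|$, any alignment greater than $C\sqrt{q/n}$ implies (8). On a No instance of (1), the claim shows that this is impossible.

Finally, suppose an algorithm exceeds this alignment on every Yes instance. Run it for its polynomial time bound, decode its output, and test whether $\mu<k+4\delta m$. This decides (1). □

*Proof of Corollary 1.* For the algorithm, return $\varepsilon Y^\star$ and apply Proposition 1. If the target has bit length $\ell$, then $\lambda_1/\|K_X\|\ge2^{-\operatorname{poly}(\ell)}$, because $\lambda_1$ is a nonzero root of the characteristic polynomial. Polynomially many bits for the eigendecomposition and for $\varepsilon$ therefore suffice to reach $\frac12\mathrm{RV}_{\max}(q)$.

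For the lower bound, take $C'=2C/c$ with the constants of Theorem 1, and use $\rho_q\ge\rho_1\ge c$ on Yes instances. □

*Proof of Corollary 2.* Use the same matrix $P$, whose norm is of order $n$. On Yes instances, (5) and (7) give a hollow alignment of at least $c/\sqrt n$. On No instances, (8) fails for every $Y$, which gives the bound $C\sqrt q/n$. □

*Proof of Theorem 2.* Put $\eta=\delta/(12L)$, fix an integer $\Lambda\ge1/\eta$, and let $n=\Lambda m$. Define
$$W_+=(W_0+LI_m)\oplus0_{n-m},\qquad K_X=HW_+H,\qquad\tau=(L+1)m-k.$$
The matrix $W_+$ is PSD by diagonal dominance, and its absolute row sums are at most $2L$. Thus $K_X$ is PSD, and $\|K_X\|\le2L\sqrt m$. It is nonzero because $W_+$ has rank $m>2$. Also $\|W_+\mathbf 1\|_1\le2Lm$ and $m\le\tau\le2Lm$.

*Yes instances.* Extend the partition of Lemma 3(ii) by singletons. Then $\langle W_+,G^*\rangle\ge\tau$ and $v(G^*)\le3/n$. Moreover $\|G^*\|\le\sqrt{n+2m}\le(1+\eta)\sqrt n$. For large $m$, Lemma 1 gives
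$$\rho_q\|K_X\|\ge\frac{\tau-\eta m}{(1+\eta)\sqrt n}\ge\frac{\tau-\delta m}{\sqrt n}.$$

*No instances.* Lemma 3(i) gives $\langle W_+,G_Y\rangle\le\tau-3\delta m$ for every $Y$. If $v(G_Y)\le\eta^2$, then $\|K_Y\|\ge\operatorname{Tr}K_Y/\sqrt n\ge(1-\eta^2)\sqrt n$. Lemma 1 then gives
$$\frac{\langle K_X,K_Y\rangle}{\|K_Y\|}\le\frac{\tau-3\delta m+6L\eta m}{(1-\eta^2)\sqrt n}\le\frac{\tau-2\delta m}{\sqrt n}.$$
If $v(G_Y)>\eta^2$, the left side is at most $2L\operatorname{Tr}K_Y/\|K_Y\|\le C\sqrt q$, by Lemma 2. The right side is at least $\frac34\sqrt{m/\Lambda}$, so the same bound holds for large $m$.

The two cases therefore separate $\rho_q$ by at least
$$\frac{\delta m}{\sqrt n\,\|K_X\|}\ge\frac{\delta}{2L\sqrt\Lambda},$$
around a threshold computable from the instance. Take $\varepsilon$ to be a third of this constant. □

*Proof of Proposition 2.* We prove the bound for one Gaussian scale and then sum over dyadic scales. Fix $Y$ and write $h=h(X)$. By Cauchy–Schwarz, $\lambda_1(K_X)\le nh$. Put
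$$G^{(s)}_{ij}=e^{-s|y_i-y_j|^2},\qquad K^{(s)}=HG^{(s)}H,\qquad v_s=v(G^{(s)}),$$
and let $D(s)=\min(\sqrt{v_s},\,1-v_s)$.

The volume $v_s$ is nonincreasing in $s$. By concavity, $1-v_{ts}\le t(1-v_s)$ for $t\ge1$. For $s\le s'\le2s$ we have
$$D(s')\le2D(s),\qquad G^{(s')}\succeq2^{-q/2}G^{(s)}.\tag{10}$$
The second inequality follows by comparing the Fourier transforms $(\pi/s)^{q/2}e^{-|\xi|^2/4s}$ of the two Gaussians.

*The numerator at one scale.* First,
$$\langle K_X,K^{(s)}\rangle\le\lambda_1\operatorname{Tr}K^{(s)}\le n^2h(1-v_s).$$
Next, let $\phi_i(z)=e^{-2s|y_i-z|^2}$ and $u(z)=\frac1n\sum_i\phi_i(z)$, and integrate over $\mathbb R^q$ against the measure $(4s/\pi)^{q/2}dz$. Then
$$\int\phi_i\phi_j=G^{(s)}_{ij},\qquad\int u=2^{q/2},\qquad\int u^2=v_s.$$
Hölder's inequality and $0\le\phi_i\le1$ give $|\sum_i\phi_ix_i|^2\le n^2h\,u^{3/2}$. Since $K_X$ is centered, Cauchy–Schwarz yields
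$$\langle K_X,K^{(s)}\rangle=\int\Big|\sum_i\phi_ix_i\Big|^2\le n^2h\Big(\int u\int u^2\Big)^{1/2}=2^{q/4}n^2h\sqrt{v_s}.$$
Together, the two bounds give
$$\langle K_X,K^{(s)}\rangle\le Cn^2h\,D(s).\tag{11}$$

*The denominator at one scale.* If $v_s\ge2^{-q}/16$, apply Lemma 2 to the profile $e^{-t}$ and the configuration $\sqrt s\,Y$. This gives $\|K^{(s)}\|\ge cn(1-v_s)$.

Otherwise let $g=G^{(s)}\mathbf 1/n$. Its entries lie in $[0,\sqrt{v_s}]$ and sum to $nv_s$. Using (10),
$$\|K^{(s)}\|^2=n^2v_{2s}-2n|g|^2+n^2v_s^2\ge n^2v_s\big(2^{-q/2}-2\sqrt{v_s}\big)\ge2^{-q/2-1}n^2v_s.$$
In both cases,
$$\|K^{(s)}\|\ge cn\,D(s).\tag{12}$$

*Summing the scales.* We have $K_Y=\int K^{(s)}d\sigma$. For an interval $\mathcal I=[s,2s)$, (10) gives $K_Y\succeq2^{-q/2}\sigma(\mathcal I)K^{(s)}$. By (10)–(12),
$$\int_{\mathcal I}\langle K_X,K^{(s')}\rangle\,d\sigma(s')\le C\sigma(\mathcal I)\,n^2h\,D(s)\le Cnh\,\|K_Y\|.$$
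It takes $O(\log n)$ such intervals to cover $[n^{-1/\alpha},n]$.

For the remaining scales, note that
$$\min(1,s)\operatorname{Tr}K^{(1)}\le\operatorname{Tr}K^{(s)}\le\max(1,s)\operatorname{Tr}K^{(1)}.$$
Integrating the left inequality gives $\operatorname{Tr}K^{(1)}\le C\operatorname{Tr}K_Y$. The decay and moment assumptions give
$$\sigma\big((0,n^{-1/\alpha})\big)\le e\,\kappa(n^{1/\alpha})\le C/n,\qquad\int_{s>n}s\,d\sigma\le C/n.$$
The remaining scales therefore have total trace at most $(C/n)\operatorname{Tr}K_Y\le C\|K_Y\|$, and they contribute at most $Cnh\|K_Y\|$. Altogether, $\langle K_X,K_Y\rangle\le Cnh\log n\,\|K_Y\|$. □

*Proof of Theorem 3.* Append to $X_0$ the negatives of its rows. Then append zero rows until the number of rows is a power of two $N'\in[2N,4N)$. The new matrix has a value $h$ with $h(X_0)/\sqrt2\le h\le h(X_0)$. Index its rows $a_z$ by the field $\mathbb F$ with $N'$ elements.

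The points of $X$ are the $n=N'^4$ polynomials $p$ of degree at most $3$ over $\mathbb F$. Their feature vectors are the concatenations
$$x_p=(a_{p(u)})_{u\in\mathbb F}.$$
For uniform $p$, the values $p(u)$ are uniform and four-wise independent. In particular, $X$ is centered.

*Upper bound.* For a unit vector $w=(w_u)$, put $\xi_u=\langle a_{p(u)},w_u\rangle$. These variables have mean zero, with $\mathbb E\xi_u^2\le h|w_u|^2$ and $\mathbb E\xi_u^4\le h^2|w_u|^4$. Hence
$$\mathbb E\Big(\sum_u\xi_u\Big)^4=\sum_u\mathbb E\xi_u^4+3\sum_{u\ne u'}\mathbb E\xi_u^2\,\mathbb E\xi_{u'}^2\le3h^2.$$
So $h(X)\le\sqrt3\,h$, and Proposition 2 applies.

*Lower bound.* Let the unit vector $w$ attain $h$, and sort the positive values of $\langle a_z,w\rangle$ as $t_1\ge t_2\ge\cdots$. By symmetry there are at most $N'/2$ of them, and $\sum_jt_j^4=N'h^2/2$. Comparison with the harmonic series gives an index $j$ with
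$$jt_j^4\ge\frac{N'h^2}{2(1+\log N')}.$$
Let $S\subset\mathbb F$ index the $j$ largest values, and put $t=t_j$ and $\nu=j/N'\le1/2$. Then $t^2\sqrt\nu\ge ch/\sqrt{\log N}$.

Choose $\ell=\lceil1/(2\nu)\rceil$ elements of $\mathbb F$, so that $1/2\le\ell\nu\le1$ and $(\ell-1)\nu<1/2$. For each chosen $u$, let $\mathcal C_u$ consist of the polynomials that map $u$, and no other chosen element, into $S$. These sets are disjoint. Pairwise independence and a union bound give $n\nu/2\le|\mathcal C_u|\le n\nu$.

Let $G^*$ be the block matrix with classes $\mathcal C_u$ and singletons elsewhere. Projecting on $w$ in the $u$-th block of coordinates gives
$$\langle K_X,HG^*H\rangle=\langle K_X,G^*\rangle\ge\sum_u\Big|\sum_{p\in\mathcal C_u}x_p\Big|^2\ge\ell\,(tn\nu/2)^2\ge n^2t^2\nu/8.$$
On the other hand,
$$\|HG^*H\|^2\le\|G^*\|^2\le\ell n^2\nu^2+n\le2n^2\nu.$$
Thus $\operatorname{val}_q(X)\ge t^2\sqrt\nu/(8\sqrt2)$, which is the lower bound.

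*Hardness.* An estimate of $\rho_q(K_X)$ within $\exp(\log^\varepsilon n)$ gives an estimate of $h(X_0)$, and so of $\|X_0\|_{2\to4}^2$, within
$$C(\log N)^{3/2}\exp\big(\log^\varepsilon(256N^4)\big).$$
For $\varepsilon<\varepsilon'<1/2$ and large $N$, this is below $\exp(\log^{\varepsilon'}N)$. By the theorem of Barak et al. (2012), such an estimate in polynomial time contradicts ETH. □
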